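# Axioms and short refutations for faithfulness to chain mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, by finitely many axioms, the independence models on a finite set that are induced by chain mixed graphs (CMGs). We do the same for LWF chain graphs, for directed acyclic graphs (DAGs), and for DAGs with latent variables, with or without selection. The axioms quantify over nodes and sets of nodes, and they presuppose neither a graph nor an ordering. We show that if a model on $n$ nodes lies outside one of these five classes, then at most $5n^2$ of its independence and dependence statements already exclude every graph in the class. For the three classes that are stable under marginalization, the order $n^2$ is optimal, even for regular Gaussian distributions. As a consequence, the inference rules valid for $d$-separation do not follow from finitely many of them, even if disjunctions and variables for single nodes are allowed. Deciding whether such a rule is valid for all DAGs, for all LWF chain graphs, or for all CMGs is PSPACE-complete.

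*AMS subject classifications:* Primary 62H99; secondary 62A99, 68Q17.

*Keywords:* ancestral graph, axiomatization, $c$-separation, chain mixed graph, faithfulness, independence model, marginalization and conditioning.

## 1. Introduction

A distribution is faithful to a graph if its conditional independences are exactly the separations of the graph. Much of structure learning assumes that such a graph exists, so it is natural to ask what this assumption says about the independences themselves. For undirected graphs, Pearl and Paz [13] answered the question with five inference rules.

For directed acyclic graphs (DAGs), Pearl [12] listed necessary rules, and Geiger [3] showed that finitely many Horn rules cannot suffice. S. Li [8] observed that no list of rules, finite or infinite, characterizes DAG models: rules are inherited by margins, whereas a margin of a DAG model need not be a DAG model. This argument does not tell us whether the valid rules have a finite basis. Nor does it apply to classes that are stable under marginalization, such as the ancestral graphs of Richardson and Spirtes [14] and the chain mixed graphs (CMGs), which Sadeghi [15] introduced for marginalization and conditioning in LWF chain graphs (CGs).

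The closest earlier result is that of Sadeghi [16], who described faithfulness through the existence of a preordering of the nodes for which certain stability properties hold. One can also reconstruct a graph and compare it with the whole model, as in [19]. Neither approach gives a short reason for failure when no graph exists. The difficulty is that an adjacency asserts dependence given each of exponentially many sets.

In this paper we extract the required ordering from the independence relation and obtain finitely many axioms for each of five classes of graphs. We then prove a local-to-global theorem: a model on $n$ nodes belongs to one of these classes as soon as every $5n^2$ of its independence and dependence statements are reproduced by some graph in the class. For CMGs, and for DAGs with latent variables with or without selection, we construct Gaussian distributions for which about $n^2/4$ statements are needed. These distributions also show that our axioms, which contain nested quantifiers, cannot be replaced by finitely many inference rules. Finally, we determine the complexity of deciding whether a rule is valid.

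All node sets are finite, and only conditional independence is considered. We axiomatize the class of all CMGs, and not the subclass that is generated from CGs in [15].

Section 2 contains the definitions. In Section 3, we state the axioms and show that they are sufficient. In Section 4, we turn each violation of an axiom into a short refutation, and prove the lower bound. Section 5 deals with inference rules, and Section 6 with probability distributions and related results. The longer proofs are in the Appendix.

## 2. Definitions for mixed graphs and independence models

### 2.1. Mixed graphs

Throughout, $V$ is a set of $n$ nodes. We write unions by juxtaposition and identify a node with its singleton. Thus $S\setminus\tau i$ means $S\setminus(\tau\cup\{i\})$.

A *mixed graph* has lines $i-j$, arrows $i\to j$ and arcs $i\leftrightarrow j$, and no loops. In these three cases $i$ is a *neighbour*, a *parent* or a *spouse* of $j$, respectively. A walk is *semi-directed* if it uses only lines and forward arrows. We write $\mathrm{Ant}(W)$ for $W$ together with all nodes from which a semi-directed walk leads to $W$. A set $S$ is *anterior* if $\mathrm{Ant}(S)=S$.

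A *CMG* is a mixed graph in which no closed semi-directed walk contains an arrow. A *CG* is a CMG without arcs, and a *DAG* is a CG without lines. A CMG is *anterial* if no arc $i\leftrightarrow j$ has $i\in\mathrm{Ant}(j)$. An anterial graph is *ancestral* if no arrowhead meets an endpoint of a line, and *directed ancestral* if it has no lines.

The *chain components* of a CMG are the connected components formed by its lines, single nodes included. A chain component of an anterior set $S$ is *terminal* if none of its nodes has a child in $S$. Removing a terminal component leaves an anterior set, and every node of $S$ is anterior to some terminal component.

A *collider walk* is either a single edge or a walk $v_0,\dots,v_l$, with $l\ge2$, of the following form: its first edge has an arrowhead at $v_1$, its last edge has an arrowhead at $v_{l-1}$, and its other edges are lines or arcs. For an anterior set $S$, let $K_S$ be the undirected graph on $S$ that joins two distinct nodes when there is a collider walk between them inside $S$.

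### 2.2. Independence models and separation

A *triple* $\langle A,B\mid C\rangle$ consists of disjoint subsets of $V$, and its *support* is $ABC$. It is *trivial* if $A$ or $B$ is empty. An *independence model* $\mathcal J$ is a set of triples containing the trivial ones. Its members are called *statements*. We use the following standard rules, in which lower-case letters are single nodes.

- **(R1)** Symmetry: $\langle A,B\mid C\rangle\Rightarrow\langle B,A\mid C\rangle$.
- **(R2)** Decomposition: $\langle A,BD\mid C\rangle\Rightarrow\langle A,B\mid C\rangle$.
- **(R3)** Weak union: $\langle A,BD\mid C\rangle\Rightarrow\langle A,B\mid CD\rangle$.
- **(R4)** Contraction: $\langle A,B\mid CD\rangle\wedge\langle A,D\mid C\rangle\Rightarrow\langle A,BD\mid C\rangle$.
- **(R5)** Intersection: $\langle A,B\mid CD\rangle\wedge\langle A,D\mid CB\rangle\Rightarrow\langle A,BD\mid C\rangle$.
- **(R6)** Composition: $\langle A,B\mid C\rangle\wedge\langle A,D\mid C\rangle\Rightarrow\langle A,BD\mid C\rangle$.
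- **(R7)** Singleton-transitivity: $\langle i,j\mid C\rangle\wedge\langle i,j\mid Ck\rangle\Rightarrow\langle i,k\mid C\rangle\vee\langle k,j\mid C\rangle$.

A *section* of a walk is a maximal subwalk of lines, possibly a single node. It is a *collider* if it is flanked by two edges that both have an arrowhead at it. A walk is *connecting* given $C$ if its collider sections meet $C$ and its other sections avoid $C$. The model $\mathcal J(G)$ consists of the triples $\langle A,B\mid C\rangle$ for which no walk between $A$ and $B$ is connecting given $C$.

This criterion is $c$-separation [15]. It specializes to the LWF Markov property, to $d$-separation and to $m$-separation; see [6]. We use three known results:

- $\mathcal J(G)$ satisfies (R1)–(R6) [6, Theorem 1].
- The models of CMGs are stable under marginalization and conditioning [15].
- The models of ancestral graphs are those obtained from DAGs by marginalization and conditioning. The models of directed ancestral graphs are those obtained by marginalization alone [14].

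### 2.3. Separators and absorption

A *separator* of $i$ and $j$ is a set $C$ with $\langle i,j\mid C\rangle\in\mathcal J$. It is *minimal* if no set $C\setminus k$, $k\in C$, is a separator; notice that only single deletions are tested. Two distinct nodes are *separable* if they have a separator, and *inseparable* otherwise.

A statement $\langle A,B\mid C\rangle$ *absorbs* a node $k$ if $k\in ABC$, or if $\mathcal J$ contains $\langle Ak,B\mid C\rangle$ or $\langle A,Bk\mid C\rangle$. We define
$$k\preceq i\iff\text{every statement with $i$ in its support absorbs $k$.}$$
Under (R1) and (R2), this relation is a preorder. Indeed, if $k\preceq l\preceq i$, a statement containing $i$ can be enlarged by $l$ and then by $k$, after which the added node $l$ can be dropped.

The following facts are familiar for DAGs and ancestral graphs [1, 14]. We prove them in the form that we need.

**Lemma 1.** *Let $G$ be a CMG, and consider the model $\mathcal J(G)$.*

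*(a) Every connecting walk between $A$ and $B$ given $C$ lies in $\mathrm{Ant}(ABC)$.*

*(b) Distinct nodes $i,j$ of an anterior set $S$ are adjacent in $K_S$ if and only if $\langle i,j\mid S\setminus ij\rangle\notin\mathcal J(G)$.*

*(c) If a statement $\langle A,B\mid C\rangle$ does not absorb $k$, then $k$ lies in a collider section of some walk, $\langle A,B\mid Ck\rangle\notin\mathcal J(G)$, and $k\notin\mathrm{Ant}(ABC)$. In particular, (R7) holds, and $k\in\mathrm{Ant}(i)$ implies $k\preceq i$.*

*(d) Every minimal separator of $i$ and $j$ is contained in $\mathrm{Ant}(ij)$.*

For a model $\mathcal J$ and a set $S$, let $H_S$ be the undirected graph on $S$ that joins $i$ and $j$ when $\langle i,j\mid S\setminus ij\rangle\notin\mathcal J$.

**Lemma 2.** *Let $\mathcal J$ satisfy (R1)–(R5). Suppose that $S\supseteq ABC$, and that each $k\in S$ satisfies $k\preceq i$ for some $i\in ABC$. Then $\langle A,B\mid C\rangle\in\mathcal J$ if and only if $C$ separates $A$ from $B$ in $H_S$.*

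*Proof.* Absorbing the nodes of $S$ one at a time enlarges the statement to some $\langle A',B'\mid C\rangle$ with support $S$. By weak union, $H_S$ has no edge between $A'$ and $B'$. The converse is the implication from the pairwise to the global Markov property for undirected graphs, which holds under (R1)–(R5); see [13] and [5, Theorem 3.7]. ∎

For a CMG, Lemmas 1 and 2 give the moralization criterion
$$\langle A,B\mid C\rangle\in\mathcal J(G)\iff C\text{ separates $A$ from $B$ in }K_{\mathrm{Ant}(ABC)}.\tag{1}$$

## 3. Axioms for CMGs and their subclasses

### 3.1. The axioms

Two inseparable nodes $i,j$ are *tied* if both $i\preceq j$ and $j\preceq i$ hold, and *coupled* if neither holds. A set $S$ is *closed* if it contains every node $k$ that is inseparable from some $i\in S$ with $k\preceq i$. The smallest closed set containing $W$ is denoted by $\overline W$.

A node $v\in W$ is a *sink* of $W$ if, whenever $v$ lies in a minimal separator of a node $i\in W$ and a node $j$, we have $j\notin W$ and $v\preceq j$. A node $v$ is *initial* if $v\preceq i$ for all $i$.

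- **(A1)** Every minimal separator of $i$ and $j$ is contained in $\overline{ij}$.
- **(A2)** If $i$ and $j$ are separable, then there is a set $X\subseteq\overline{ij}$ such that, within $\overline{ij}$, the nodes coupled to $i$ are in $X$, the nodes coupled to $j$ are outside $X$, and no tied or coupled pair has exactly one node in $X$.
- **(A3)** No two nodes are coupled.
- **(A4)** Every non-empty set has a sink.
- **(A5)** Every set that contains a non-initial node has a sink.

Each axiom is a single sentence about the relation $\mathcal J$, with quantifiers over nodes and sets of nodes. Notice that (A3) implies (A2), with $X=\varnothing$.

**Table 1.** *Axioms required in addition to (R1)–(R7).*

| Class of graphs | Axioms |
|---|---|
| CMGs | (A1), (A2) |
| Ancestral graphs (DAGs with latent and selection variables) | (A1), (A2), (A5) |
| Directed ancestral graphs (DAGs with latent variables) | (A1), (A2), (A4) |
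| CGs | (A1), (A3) |
| DAGs | (A1), (A3), (A4) |

For example, the non-trivial statements of $a\to b-c\leftarrow d$ are, up to symmetry, $\langle a,d\mid\varnothing\rangle$, $\langle a,c\mid bd\rangle$ and $\langle b,d\mid ac\rangle$. Here $k\preceq i$ fails exactly when $k\in bc$ and $i\in ad$. The set $bc$ has no sink, so (A4) and (A5) fail.

### 3.2. Generating a graph from the axioms

Let $\mathcal J$ satisfy (R1)–(R7). Define $G_{\mathcal J}$ by joining each inseparable pair $i,j$ by one edge, with an arrowhead at $i$ exactly when $i\not\preceq j$. Since $\preceq$ is transitive, $G_{\mathcal J}$ is anterial. Its lines are the tied pairs, its arcs are the coupled pairs, and its anterior sets are the closed sets. In the next three lemmas, chain components and $K_S$ refer to $G_{\mathcal J}$.

Every separator contains a minimal one. Hence (A1) and Lemma 2 imply
$$i,j\text{ are separable}\iff\langle i,j\mid\overline{ij}\setminus ij\rangle\in\mathcal J.\tag{2}$$
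Although (A1) concerns only minimal separators, it also controls the removal of a whole chain component.

**Lemma 3.** *Assume (R1)–(R7) and (A1). Let $\tau$ be a terminal component of a closed set $S$, and let $i,j\in S\setminus\tau$ be distinct and non-adjacent in $H_S$. Then they are non-adjacent in $H_{S\setminus\tau}$, and no path between them in $H_S$ has all its inner nodes in $\tau$.*

**Lemma 4.** *Under (R1)–(R7) and (A1), $H_S\subseteq K_S$ for every closed set $S$.*

**Lemma 5.** *Under (R1)–(R7), (A1) and (A2), $K_S\subseteq H_S$ for every closed set $S$.*

Lemma 4 is a form of the equivalence of pairwise and global Markov properties in [6]; we give a short direct proof. For the subclasses, we also need a version of the usual elimination of simplicial nodes.

**Lemma 6.** *Let $v$ be a node of a CMG without multiple edges. Suppose that, for every neighbour $u$ of $v$, each parent, spouse or other neighbour of $v$ is respectively a parent, spouse or neighbour of $u$. Then replacing the lines at $v$ by arrows into $v$ gives a CMG with the same model.*

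**Proposition 1.** *If $\mathcal J$ satisfies (R1)–(R7) and the axioms in a row of Table 1, then it is the model of a graph in that class.*

## 4. Refutations

### 4.1. The upper bound

A graph $G$ *agrees* with $\mathcal J$ on a set $F$ of triples if $F\cap\mathcal J(G)=F\cap\mathcal J$. We call $F$ a *refutation* of $\mathcal J$ for a class if no graph on $V$ in the class agrees with $\mathcal J$ on $F$.

A violation of (A2) is not itself a short refutation. It involves inseparable pairs, and a graph that agrees with $\mathcal J$ on polynomially many triples may still separate these pairs by sets that were not examined. The main step in the next proof is to choose conditioning sets that work for all such graphs at once.

**Proposition 2.** *If $\mathcal J$ violates one of (R1)–(R7), or an axiom in a row of Table 1, then it has a refutation for that class with at most $5n^2$ triples.*

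We can now state the main result.

**Theorem 1.** *Let $\mathcal J$ be an independence model on $n$ nodes, and let $\mathcal C$ be one of the five classes in Table 1. The following are equivalent:*

*(i) $\mathcal J=\mathcal J(G)$ for some $G\in\mathcal C$;*

*(ii) $\mathcal J$ satisfies (R1)–(R7) and the axioms listed for $\mathcal C$;*

*(iii) on every set of at most $5n^2$ triples, some graph in $\mathcal C$ agrees with $\mathcal J$.*

*Proof.* Clearly (i) implies (iii). By Proposition 2, (iii) implies (ii), and by Proposition 1, (ii) implies (i). ∎

### 4.2. The lower bound

Let $V$ consist of four nodes $p,q,i,j$ and two sets $X,Y$ of $m$ nodes each, so that $n=2m+4$. Let $\mathcal J_m$ be the model whose non-trivial statements are, up to symmetry,
$$\langle p,B\mid C\rangle\ \ (BC\subseteq qYj),\qquad\langle q,B\mid C\rangle\ \ (BC\subseteq pXi),\qquad\langle i,j\mid V\setminus ij\rangle.$$

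**Proposition 3.** *For every $m\ge1$, $\mathcal J_m$ is the independence model of a regular Gaussian distribution. It satisfies (R1)–(R7) and (A1), but not (A2). Hence it is not the model of any CMG.*

**Theorem 2.** *Let $m\ge3$ be odd. On every set of fewer than $m(m-1)$ triples, some directed ancestral graph agrees with $\mathcal J_m$.*

The order $n^2$ in Theorem 1 is therefore optimal for the first three classes in Table 1.

## 5. Inference rules

An *inference rule* has the form
$$t_1\wedge\dots\wedge t_a\ \Rightarrow\ s_1\vee\dots\vee s_b,$$
where the premises and conclusions are triples formed from unions of variables. Its *length* is $a+b$. Each variable is either a set variable or a node variable. The rule *holds* in $\mathcal J$ if it is true under every assignment of disjoint subsets of $V$ to the variables, with singletons for node variables. It is *valid* for a class if it holds in the models of all graphs in the class, of any size. The rules (R1)–(R7) are of this form.

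**Corollary 1.** *For every $L$, there is a regular Gaussian distribution that satisfies all rules of length at most $L$ valid for DAGs, but violates a rule valid for all CMGs. Hence, for each class in Table 1, the valid rules do not follow from any set of valid rules of bounded length.*

*Proof.* Take an odd $m\ge3$ with $m(m-1)>L$. A rule valid for DAGs holds in their margins, and so it is valid for directed ancestral graphs. By Theorem 2, no instance of such a rule of length at most $L$ fails in $\mathcal J_m$.

Now take a refutation of $\mathcal J_m$ for CMGs and regard the nodes as node variables. Use its members in $\mathcal J_m$ as premises and its other members as conclusions. This rule fails in $\mathcal J_m$. It is valid for all CMGs, since these are stable under marginalization. ∎

Stability also allows the class to be described by excluded minors, in the sense of [10]. An *excluded minor* is a model that is not induced by a CMG, but becomes so after marginalizing over or conditioning on any one node. These are at least as varied as the CMG models themselves.

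**Proposition 4.** *Every CMG model on at least two nodes is a margin of an excluded minor with two more nodes.*

*Proof.* Let $G$ have node set $D$. Take new nodes $i,j$, and add $\langle i,j\mid\varnothing\rangle$ and $\langle i,j\mid D\rangle$ to $\mathcal J(G)$, together with the symmetric and trivial triples. Then $D$ is a minimal separator, and the first new statement absorbs none of its nodes. By Lemma 1(c) and (d), this is not a CMG model.

By (1), making $i$ and $j$ spouses of all nodes of $D$ adds only the first statement to $\mathcal J(G)$, and making them children of all nodes of $D$ adds only the second. Marginalizing over any node removes the second statement, and conditioning on any node removes the first. The result follows from the stability of CMGs. ∎

Although the valid rules have no finite basis, they can be recognized.

**Theorem 3.** *For each of the classes of DAGs, CGs and CMGs, deciding whether a given rule is valid is PSPACE-complete. It remains so for rules with only set variables and one conclusion.*

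Checking small graphs is not enough for this purpose.

**Proposition 5.** *For $h\ge1$, the rule*
$$\bigwedge_{b=1}^{h}\langle X_0X_{b+2}\cdots X_{h+1},\,X_{b+1}\mid X_b\rangle\ \Rightarrow\ \langle X_0,X_{h+1}\mid\varnothing\rangle$$
*in set variables holds for every CMG with at most $2^{h-1}$ nodes, but fails for a directed path.*

## 6. Probabilistic independence models and comparison to other results

Every probability distribution satisfies (R1)–(R4), and every regular Gaussian distribution satisfies (R1)–(R7) [9]. By Theorem 1, a regular Gaussian distribution is faithful to some CMG exactly when (A1) and (A2) hold, and to some DAG exactly when (A1), (A3) and (A4) hold.

Lemmas 2 and 3 play the roles of ordered upward- and downward-stability in [16]. Such stability properties do not by themselves force faithfulness. In $\mathcal J_m$, an anterior of the support in $G_{\mathcal J_m}$ can always be added to a separator, and a node that is not anterior to the separated pair can always be removed. What fails is that $G_{\mathcal J_m}$ is not maximal: its non-adjacent nodes $i$ and $j$ cannot be $c$-separated. Axiom (A2) excludes this.

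Reading ancestral relations from minimal independences and dependences is an established idea; see [1]. The graph $G_{\mathcal J}$ keeps only the arrowheads that the model forces, like the largest chain graph of Frydenberg [2]. Meek and Sadeghi [11] study anterial representations and identification for models that are already known to be graphical.

Corollary 1 is a graphical counterpart of Studený's theorem [18] that probabilistic conditional independence has no finite complete set of rules. The two implication problems nevertheless differ, since the one for discrete distributions is undecidable [7].

A short refutation can be hard to find. Let $n\ge4$ and $D=V\setminus ij$. For each $C\subseteq D$, the model with only the statements $\langle i,j\mid C\rangle$ and $\langle i,j\mid D\setminus C\rangle$, up to symmetric and trivial ones, violates (A1). Distinguishing the complete graph from all these models requires at least $2^{n-3}$ queries. We also leave open whether the order $n^2$ in Theorem 1 is optimal for CGs and DAGs.

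## Appendix: proofs

*Proof of Lemma 1.* **(a)** Collider sections and endpoint sections meet $ABC$. Every other section has an arrow leaving it. Following the walk in that direction leads, along a semi-directed walk, to a collider section or an endpoint.

**(b)** We may assume that $i$ and $j$ are non-adjacent in $G$. On a shortest collider walk between them in $S$, no inner section is the single node $i$ or $j$. Thus every inner section meets $S\setminus ij$, and the walk is connecting.

Conversely, a connecting walk lies in $S$ by (a), and each of its non-collider sections is the single node $i$ or $j$. Two consecutive non-collider sections differ, and the subwalk between them is a collider walk.

**(c)** There are connecting walks $\omega_1$ from $A$ to $k$ and $\omega_2$ from $k$ to $B$, given $C$. Choose them shortest, so that $k$ occurs in their non-collider sections only as an endpoint. In their concatenation $\omega$, the section $\rho$ at the junction avoids $C$, and all other sections satisfy the requirements for a connecting walk. Since $\omega$ is not connecting, $\rho$ is a collider. Hence $\omega$ is connecting given $Ck$.

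Suppose that $k\in\mathrm{Ant}(ABC)$, and let $\pi$ be a shortest semi-directed path from $k$ to $ABC$. If $\pi$ ends in $B$, then $\omega_1$ followed by $\pi$ is connecting given $C$. The case where it ends in $A$ is symmetric. If $\pi$ ends in $C$, insert $\pi$ and its reverse at the junction of $\omega$. The section containing the end of $\pi$ is then a collider that meets $C$, and the other new sections are non-colliders that avoid $C$. Each case contradicts $\langle A,B\mid C\rangle\in\mathcal J(G)$.

**(d)** Let $C\not\subseteq\mathrm{Ant}(ij)$ be a separator. Some terminal component of $\mathrm{Ant}(ijC)$ avoids $ij$ and contains a node $k\in C$. By (a), on a connecting walk between $i$ and $j$ given $C\setminus k$, every section containing $k$ is a collider. Such a walk would also be connecting given $C$. Thus $C\setminus k$ is a separator. ∎

*Proof of Lemma 3.* We prove the following by induction on $|C|$, for all distinct $i,j\in S\setminus\tau$. If $C\subseteq S$ is a separator that meets $\tau$, and $C_0=C\setminus\tau$, then $\langle i,j\mid C_0\rangle$ is in $\mathcal J$ and absorbs every node of $\tau$.

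The set $S\setminus\tau$ is closed, so $C$ is not minimal, by (A1). Let $C\setminus k$ be a separator, where $k\in C$.

**If $C\cap\tau=\{k\}$:** By (R7) and (R6), $\langle i,j\mid C_0\rangle$ absorbs $k$. The enlarged statement absorbs every $u\in\tau$, because $u\preceq k$. Now apply decomposition.

**If $k\in\tau$ and $C\setminus k$ meets $\tau$:** Apply the induction hypothesis to $C\setminus k$.

**If $k\notin\tau$:** By (R7) and symmetry, we may assume $\langle i,k\mid C\setminus k\rangle\in\mathcal J$. Let $u\in\tau$. By induction, $\langle i,j\mid C_0\setminus k\rangle$ and $\langle i,k\mid C_0\setminus k\rangle$ hold and absorb $u$. By weak union, both also hold with $u$ added to the conditioning set. Composition and weak union give $\langle i,j\mid C_0\rangle$ and $\langle i,j\mid C_0u\rangle$. By (R7) and (R6), the former absorbs $u$.

Now take $C=S\setminus ij$. The first assertion of the lemma follows. After absorbing a node of $\tau$, the support has closure $S$. By Lemma 2, $C_0$ separates $i$ from $j$ in $H_S$, which is the second assertion. ∎

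*Proof of Lemma 4.* We use induction on $|S|$. Say that $i\in S\setminus\tau$ is *detached* from a terminal component $\tau$ if it has no $K_S$-neighbour in $\tau$. A collider walk from outside $\tau$ to a node of $\tau$ ends with an arrowhead, and two such walks can be joined by lines in $\tau$. Therefore:

$(*)$ Of two distinct nodes outside $\tau$ that are non-adjacent in $K_S$, at least one is detached from $\tau$.

We show in three steps that
$$\langle i,\tau\mid S\setminus\tau i\rangle\in\mathcal J\quad\text{whenever $i$ is detached from $\tau$.}\tag{3}$$

**Step 1: (3) holds if $i$ is detached from at least two terminal components.** Let $M$ be the union of these components. For each of them, $(S\setminus M)\cup\tau$ is a proper closed subset of $S$. Induction and intersection give $\langle i,\tau\mid S\setminus Mi\rangle$. Apply composition and then weak union.

**Step 2: if $K_S$ has no edge between distinct terminal components $\tau$ and $\sigma$, then $\langle\tau,\sigma\mid S\setminus\tau\sigma\rangle\in\mathcal J$.** By intersection, it suffices to prove $\langle u,v\mid S\setminus uv\rangle$ for $u\in\tau$ and $v\in\sigma$. If there is no third terminal component, then $S=\overline{uv}$ and (2) applies. Otherwise, by $(*)$, $u$ or $v$ is detached from a third component, and Step 1 applies.

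**Step 3: the remaining cases of (3).** If $\tau$ is the only terminal component that avoids $i$, then $S=\overline{iu}$ for all $u\in\tau$, and we use (2) and intersection. Otherwise let $\sigma$ be another such component. By Step 1, we may assume that $i$ is not detached from $\sigma$. By $(*)$, every node of $\tau$ is then detached from $\sigma$, so Step 2 gives $\langle\tau,\sigma\mid S\setminus\tau\sigma\rangle$. Induction gives $\langle\tau,i\mid S\setminus\tau\sigma i\rangle$. Contraction and weak union yield (3).

Finally, let $i,j$ be non-adjacent in $K_S$. If $S=\overline{ij}$, use (2). Otherwise some terminal component $\tau$ avoids $ij$, and by $(*)$ we may assume that $i$ is detached from it. Induction gives $\langle i,j\mid S\setminus\tau ij\rangle$. Together with (3), contraction and weak union give $\langle i,j\mid S\setminus ij\rangle$. ∎

*Proof of Lemma 5.* If $T\subseteq S$ are closed, then $T$ is obtained from $S$ by successively removing terminal components. Hence $H_T\subseteq H_S$ by Lemma 3.

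Let $\omega$ be a collider walk between distinct nodes $i,j$. We show by induction on its length that $i,j$ are adjacent in $H_S$ for every closed $S$ containing $\omega$. This is clear for a single edge. Otherwise write $\omega$ as $i,v_1,\dots,v_{l-1},j$. We may take $S$ to be the closure of its nodes, so that $\omega$ visits every terminal component.

**If a terminal component $\tau$ avoids $ij$:** Cut $\omega$ at all its visits to $\tau$. Each part is a shorter collider walk. By induction, $H_S$ has a path from $i$ to $j$ with inner nodes in $\tau$, and Lemma 3 applies.

**Otherwise $S=\overline{ij}$:** The arrowheads on $\omega$ give $v_1\not\preceq i$ and $v_{l-1}\not\preceq j$. Thus $v_1\preceq j$ and $v_{l-1}\preceq i$. If $i\preceq v_1$, transitivity gives $v_{l-1}\preceq j$, a contradiction. Hence $i$ and $v_1$ are coupled, and so, by symmetry, are $v_{l-1}$ and $j$. Consecutive inner nodes are tied or coupled, so there is no set $X$ as in (A2). Therefore $i$ and $j$ are inseparable. ∎

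*Proof of Lemma 6.* Let $G$ be the given graph and $G_1$ the new one. A closed semi-directed walk in $G_1$ consists of lines of $G$. It cannot leave $v$, so it contains no new arrow. Thus $G_1$ is a CMG.

Suppose that an occurrence of $v$ on a walk in $G$ has a line on one side, and a line or an arrowhead at $v$ on the other. By hypothesis, this occurrence can be *bypassed* without changing the type of any section. We need only consider sections $\rho$ of walks in $G$ that contain $v$ and some other node. In $G_1$, such a section splits into the occurrences of $v$ and pieces that are non-colliders.

**Suppose that the walk is connecting given $C$ in $G$.** If $\rho$ is a non-collider, bypass $v$ wherever possible; the remaining occurrences are non-colliders in $G_1$. If $\rho$ is a collider that meets $C\setminus v$, bypass all occurrences. If it is a collider that meets $C$ only in $v$, bypass all but one, which becomes a collider in $G_1$. The resulting walk is connecting in $G_1$.

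**Suppose that the walk is connecting given $C$ in $G_1$.** Then $\rho$ avoids $C\setminus v$. If $v\notin C$, each occurrence of $v$ is an end of $\rho$ with no arrowhead from outside, so $\rho$ is a non-collider in $G$. If $v\in C$, every occurrence can be bypassed in $G$. Keep them if $\rho$ is a collider, and bypass them otherwise. The resulting walk is connecting in $G$. ∎

*Proof of Proposition 1.* Every row implies (A1) and (A2). By Lemmas 4 and 5, $H_S=K_S$ for all closed $S$. Lemma 2 and (1) then give $\mathcal J=\mathcal J(G_{\mathcal J})$. Under (A3), this graph has no arcs.

Under (A4), we orient the lines of every chain component. Under (A5), we do so for the components whose nodes are non-initial; the other components receive no arrowheads. Let $W$ be the unprocessed part of a component, and let $v$ be a sink of $W$. We direct the lines at $v$ into $v$ and remove $v$ from $W$.

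To check the hypothesis of Lemma 6, let $u$ be a current neighbour of $v$, and let $w\ne u$ be a current neighbour, parent or spouse of $v$. Then $u\in W$, and either $w\in W$ or $v\not\preceq w$. Suppose that $u$ and $w$ have a minimal separator $C$. The statement $\langle u,w\mid C\rangle$ absorbs $v$, because $v\preceq u$. Since $v$ is inseparable from both nodes, $v\in C$. This contradicts the choice of $v$. Thus $u$ and $w$ are adjacent. As $u$ and $v$ are tied, the edges $wu$ and $wv$ have the same type.

Each step therefore preserves the model, and it creates no new anterior relation. The final graph belongs to the required class. ∎

*Proof of Proposition 2.* We *record* triples, chosen from $\mathcal J$ alone, and derive a contradiction for any graph $G'$ in the class that agrees with $\mathcal J$ on them. We write $\mathrm{Ant}'$ for anterior sets in $G'$. The relation $\preceq$ and the notions of Section 3.1 refer to $\mathcal J$.

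A failure of (R1)–(R7) is a refutation with at most four triples, so assume that these rules hold. Record one separator for each separable pair. Whenever $k\not\preceq i$, record a statement containing $i$ that does not absorb $k$, together with its two enlargements by $k$. This uses at most $\tfrac72n(n-1)$ triples.

Nodes adjacent in $G'$ are now inseparable in $\mathcal J$. By Lemma 1(c), $k\in\mathrm{Ant}'(i)$ implies $k\preceq i$. Hence
$$\text{every semi-directed walk in $G'$ is semi-directed in $G_{\mathcal J}$.}\tag{4}$$
In particular, closed sets are anterior in $G'$.

To record a minimal separator $C$ of $i$ and $j$ means to record $\langle i,j\mid C\rangle$ and all $\langle i,j\mid C\setminus k\rangle$, $k\in C$. This uses at most $n-1$ triples and, by Lemma 1(d), forces $C\subseteq\mathrm{Ant}'(ij)$.

**If (A1) fails:** Record the offending minimal separator. This contradicts (4). In the remaining cases we assume (A1).

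**If (A3) fails and $G'$ is a CG:** Let $i,j$ be coupled, and record $\langle i,j\mid\overline{ij}\setminus ij\rangle\notin\mathcal J$. Then $G'$ has a collider walk between $i$ and $j$ in $\overline{ij}$. By (4), it is not a single edge. Since there are no arcs, both $i$ and $j$ are anterior in $G'$ to an inner node, which lies in $\overline i\cup\overline j$. Hence $i\preceq j$ or $j\preceq i$, a contradiction.

**If (A4) or (A5) fails:** Let $W$ be the offending set. For each $v\in W$, record a minimal separator showing that $v$ is not a sink. Then $v\in\mathrm{Ant}'(W\setminus v)$ for all $v\in W$, so arbitrarily long semi-directed walks start at every node of $W$. This is impossible if $G'$ has no lines.

For (A5), the graph $G'$ is ancestral, and we start at a non-initial node of $W$. By Lemma 1(c), this node receives an arrowhead in $G'$. Every semi-directed walk from it therefore consists of arrows, and we obtain the same contradiction.

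**If (A2) fails for the separable pair $i,j$:** In $G_{\mathcal J}$, a node coupled to $i$ is joined to a node coupled to $j$ by lines and arcs inside $\overline{ij}$. Hence there are distinct chain components $\tau_1,\dots,\tau_l\subseteq\overline{ij}$, with $l\ge1$, and nodes $a_r,b_r\in\tau_r$ such that
$$b_r\text{ is coupled to }a_{r+1}\quad(0\le r\le l),\qquad b_0=i,\quad a_{l+1}=j.$$
Let $\tau_0$ and $\tau_{l+1}$ be the components of $i$ and $j$; these may also occur among $\tau_1,\dots,\tau_l$.

Choose the nodes to minimize the sum of the distances from $a_r$ to $b_r$ along lines. Call $r\in\{1,\dots,l\}$ *short* if $a_r=b_r$, and *long* otherwise. If $r$ is long, no node of $\tau_r$ is coupled to both $b_{r-1}$ and $a_{r+1}$. Moreover, on a shortest path of lines from $a_r$ to $b_r$, only $a_r$ is coupled to $b_{r-1}$, and only $b_r$ is coupled to $a_{r+1}$.

*Step 1: enlarging the nodes to sets.* Put $Q_0=\{i\}$ and $P_{l+1}=\{j\}$. For long $r$, put $P_r=\{a_r\}$ and $Q_r=\{b_r\}$. For short $r$, choose $P_r=Q_r\subseteq\tau_r$ containing $a_r$. Take this family maximal subject to every node of $Q_r$ being coupled to every node of $P_{r+1}$, for $0\le r\le l$.

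For $1\le r\le l$, call $g\in\tau_r$ *marked* if $r$ is long or $g\notin P_r$. For each marked $g$, choose a node $w(g)\in Q_{r-1}P_{r+1}$ that is not coupled to $g$. For short $r$, this is possible by maximality. For long $r$, choose it from $\{b_{r-1},a_{r+1}\}$. In both cases, $w(g)$ is coupled to all of $P_r$ or to all of $Q_r$.

*Step 2: forcing anterior relations.* Let $g\in\tau_r$ be marked, and put $w=w(g)$ and $T=\overline{wg}$. The node $w$ is incomparable under $\preceq$ with every node of $\tau_r$. Let $N$ be the set of nodes adjacent to $w$ in $H_T$. By (2), $N\cap\tau_r$ consists exactly of the nodes of $\tau_r$ coupled to $w$. Thus $g\notin N$, and $N$ is a separator of $w$ and $g$ by Lemma 2. Record a minimal separator $C_g\subseteq N$.

Consider a path of lines in $G_{\mathcal J}$ from $g$ to a node $c$, on which only $c$ is coupled to $w$. Followed by $w$, it is a path in $H_T$ that meets $N$ only at $c$. By Lemma 2, $c\in C_g$. Since $c\not\preceq w$, we obtain
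$$c\in\mathrm{Ant}'(g).\tag{5}$$

For long $r$, apply (5) with $g=b_r$ and with $g=a_r$. It follows that $a_r$ and $b_r$ lie in one chain component of $G'$. Thus, for $1\le r\le l$, we may put $T_r=\mathrm{Ant}'(P_r)=\mathrm{Ant}'(Q_r)$.

No marked $g\in\tau_r$ has a child in $T_r$ in the graph $G'$. Otherwise, a semi-directed path of $G'$ would start with an arrow out of $g$ and end at a node of $\tau_r$ coupled to $w(g)$. By (4), it would consist of lines of $G_{\mathcal J}$. Applying (5) to its first node coupled to $w(g)$ would give a closed semi-directed walk with an arrow in $G'$.

*Step 3: forcing walks of lines and arcs.* For $0\le r\le l$, the components $\tau_r$ and $\tau_{r+1}$ are both terminal in their closure. Put
$$D_r=\bigl(\overline{\tau_r\tau_{r+1}}\setminus\tau_r\tau_{r+1}\bigr)\cup Q_r\cup P_{r+1},$$
and also add all of $\tau_0$ to $D_0$ and all of $\tau_{l+1}$ to $D_l$. For every $u\in Q_r$ and $v\in P_{r+1}$, record $\langle u,v\mid D_r\setminus uv\rangle$. These triples are not in $\mathcal J$, since the pairs are coupled.

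For short $r$, replace $a_r=b_r$ by a node of $P_r$ that lies in a terminal component of $T_r$ in $G'$. This choice depends on $G'$, but all possible pairs have been recorded. Hence $G'$ has a connecting walk $\omega_r$ from $b_r$ to $a_{r+1}$ given $D_r\setminus b_ra_{r+1}$. It lies in $\mathrm{Ant}'(D_r)\subseteq\overline{\tau_r\tau_{r+1}}\subseteq\overline{ij}$.

Let $g\to g'$ be an arrow on $\omega_r$. Its tail is in a non-collider section, so it is outside the conditioning set and lies in $\tau_r\tau_{r+1}$. Suppose that $g\in\tau_r$.

- If $r=0$, then $g=i$.
- If $r\ge1$, then $g'$ is anterior in $G'$ to a node of $D_r$. By (4), that node is in $\tau_r$, and hence in $Q_r$. Thus $g'\in T_r$. But $g$ is either marked or equal to $b_r$, and neither kind of node has a child in $T_r$.

The case $g\in\tau_{r+1}$ is symmetric. The only arrows on these walks are therefore arrows out of $i$ on $\omega_0$ and arrows out of $j$ on $\omega_l$.

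*Step 4: joining the walks.* All neighbours of $i$ in $G'$ lie in $\tau_0\setminus i$, which is part of the conditioning set for $\omega_0$. Hence a non-collider section of $\omega_0$ that contains $i$ is a single node. Start $\omega_0$ at the last such section. Its first edge then has an arrowhead at its second node, and its other edges are lines or arcs. Shorten $\omega_l$ in the same way.

Concatenate $\omega_0,\dots,\omega_l$, inserting a path of lines of $G'$ from $a_r$ to $b_r$ for each long $r$. The result is a collider walk from $i$ to $j$ in $\overline{ij}$. Finally, record $\langle i,j\mid\overline{ij}\setminus ij\rangle$, which is in $\mathcal J$ by (2). This contradicts Lemma 1(b).

**The number of triples:** In each case we record at most $n$ minimal separators. Step 3 uses at most $\binom n2+2n$ triples. The total is at most
$$\tfrac72n(n-1)+n(n-1)+\tbinom n2+2n+1\le5n^2.\qquad∎$$

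*Proof of Proposition 3.* Let all variances be $1$. Let the covariance be $0$ between $p$ and $qYj$, and between $q$ and $pXi$. Give every other pair except $i,j$ covariance $\varepsilon$. With $R=V\setminus ij$, put
$$\sigma_{ij}=\Sigma_{iR}\Sigma_{RR}^{-1}\Sigma_{Rj}=2m\varepsilon^2+O(\varepsilon^3).$$
For small $\varepsilon>0$, the matrix $\Sigma$ is positive definite and all statements of $\mathcal J_m$ hold. We check that every other partial covariance $\sigma_{uv\cdot C}$ is non-zero. Up to exchanging $pXi$ and $qYj$, the cases are as follows.

1. If $\sigma_{uv}=\varepsilon$, then $\sigma_{uv\cdot C}=\varepsilon+O(\varepsilon^2)$.
2. If $C\not\supseteq XY$, then $\sigma_{ij\cdot C}=|XY\setminus C|\,\varepsilon^2+O(\varepsilon^3)$.
3. Let $v\in Yj$, and let $C$ meet $Xi$. Then $\sigma_{pv\cdot C}=-c\varepsilon^2+O(\varepsilon^3)$, where $c$ counts the nodes $x\in C\cap Xi$ with $(x,v)\ne(i,j)$. If $c=0$, then $v=j$ and $C=iC'$ with $C'\subseteq qY$. In that case $\sigma_{pj\cdot C}=-\varepsilon\sigma_{ij\cdot C'}/\sigma_{ii\cdot C'}$, which is non-zero by case 2.
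4. Let $C$ meet both $Xi$ and $Yj$. Then $\sigma_{pq\cdot C}=c\varepsilon^3+O(\varepsilon^4)$, where $c$ counts the pairs in $(C\cap Xi)\times(C\cap Yj)$ other than $(i,j)$. If $c=0$, then $C=ij$ and $\sigma_{pq\cdot C}=\varepsilon^2\sigma_{ij}/(1-\sigma_{ij}^2)$.
5. Let $C\supseteq XY$ and $L=pq\setminus C\ne\varnothing$. Since $\sigma_{ij\cdot CL}=0$, the preceding expansions give
$$\sigma_{ij\cdot C}=\Sigma_{iL\cdot C}\,\Sigma_{LL\cdot C}^{-1}\,\Sigma_{Lj\cdot C}=-m|L|\varepsilon^3+O(\varepsilon^4).$$

If $\langle A,B\mid C\rangle$ holds in this distribution, so does $\langle a,b\mid ABC\setminus ab\rangle$ for all $a\in A$ and $b\in B$. This forces the triple to be in $\mathcal J_m$. Thus $\mathcal J_m$ is regular Gaussian, and it satisfies (R1)–(R7).

Each $v\in pX$ is inseparable from $i$ and satisfies $v\preceq i$, and similarly for $qY$ and $j$. Hence $\overline{ij}=V$. Since the only non-empty minimal separator is $R$, for the pair $i,j$, axiom (A1) holds.

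The statement $\langle p,qYj\mid\varnothing\rangle$ absorbs no node of $Xi$, and $\langle q,pXi\mid\varnothing\rangle$ absorbs no node of $Yj$. For $x\in X$ and $y\in Y$, consecutive nodes of $i,y,x,j$ are therefore coupled, and (A2) fails. ∎

*Proof of Theorem 2.* Choose independent uniformly random orderings $x_1,\dots,x_m$ of $X$ and $y_1,\dots,y_m$ of $Y$. Put $x_0=p$, $x_{m+1}=i$, $y_0=q$ and $y_{m+1}=j$. Let $G$ have the arrows $x_r\to x_s$ and $y_r\to y_s$ for all $r<s$, and the arcs
$$x_r\leftrightarrow y_s\qquad(r,s\ge1,\ r+s\text{ odd}).$$
This is a directed ancestral graph.

Let $t=\langle A,B\mid C\rangle$ be non-trivial. Its anterior set has the form $S=\{x_0,\dots,x_r,y_0,\dots,y_s\}$, where $r,s\ge-1$. We apply (1).

**If $r\le0$ or $s\le0$:** The graph $K_S$ is complete on each of the two chains and has no edge between them. Thus $G$ agrees with $\mathcal J_m$ on $t$.

**If $r,s\ge1$ and $r+s$ is odd:** The arc $x_r\leftrightarrow y_s$ makes $K_S$ complete, and $t$ lies in neither model.

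**If $r,s\ge1$ and $r+s$ is even:** The nodes $x_r,y_s$ have no children in $S$, and by parity no walk of arcs joins them. They are therefore non-adjacent in $K_S$. In particular, $\langle i,j\mid V\setminus ij\rangle\in\mathcal J(G)$, so $\mathcal J_m\subseteq\mathcal J(G)$.

Suppose that $t\in\mathcal J(G)\setminus\mathcal J_m$, so that we are in the last case. If $s\ge2$, the arc $x_r\leftrightarrow y_{s-1}$ makes $K_S$ complete on $S\setminus y_s$. Hence one side of $t$ is $\{y_s\}$, and $y_0,\dots,y_{s-1}\in C$. The analogous statement holds if $r\ge2$. Since $x_r$ and $y_s$ belong to the support, $t$ determines $r$, the set $\{x_1,\dots,x_r\}$ and the node $x_r$, and likewise for the other chain.

For $1\le r\le m$, this set and node take prescribed values with probability at most
$$\Bigl(m\tbinom{m-1}{r-1}\Bigr)^{-1}.$$
If $r,s\le m$, the two orderings together give a bound of $1/m^2$. If $r=m+1$ and $s\le m$, then $s$ is even. Since $m$ is odd, $2\le s\le m-1$, and the bound is $1/(m(m-1))$. The case with $r$ and $s$ exchanged is the same, and $r=s=m+1$ gives only the statement that is already in $\mathcal J_m$.

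Thus $G$ disagrees with $\mathcal J_m$ on any fixed triple with probability at most $1/(m(m-1))$. A union bound completes the proof. ∎

*Proof of Theorem 3.* **We first prove membership in PSPACE.** A connecting walk given $C$ can be checked from left to right with three states:

- state 0: the current section was not entered through an arrowhead and has not met $C$;
- state 1: it was entered through an arrowhead and has not met $C$;
- state 2: it was entered through an arrowhead and has met $C$.

The walk starts in state 0. It may leave a section along an edge with an arrowhead at that section in states 0 and 2. It may leave along an outgoing arrow, or stop, in states 0 and 1. The permitted transitions depend only on the edge and on membership in $C$. Therefore $\langle A,B\mid C\rangle\in\mathcal J(G)$ if and only if there is an *invariant*: a set of states at each node that is preserved by the transitions, contains 0 on $A$, and contains neither 0 nor 1 on $B$.

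Let the rule have $r$ node variables, and call their values *named* nodes. A *type* specifies the variable to which a node belongs, if any, a level in $\{0,\dots,2r\}$, and a set of states for each premise, subject to the conditions above on $A$ and $B$. An edge between two types is *allowed* if its kind occurs in the class, it preserves the state sets for all premises in both directions, and it respects the levels. The last condition means that a line joins equal levels, and that an arrow either increases the level or stays within an even level.

Guess a type with an odd level for each named node. Let $U$ consist of the named nodes and one node for each type not belonging to a node variable. Give $U$ all allowed edges, including loops at unnamed nodes. We claim that the rule is invalid if and only if, for some guess, $U$ has a connecting walk for every conclusion.

**($\Rightarrow$)** In a counterexample, choose an invariant for each premise and order the chain components topologically. Give the components containing named nodes the levels $1,3,5,\dots$ in this order. Give every other component the even level determined by its position. Mapping nodes to their types sends connecting walks to connecting walks in $U$.

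**($\Leftarrow$)** Take one connecting walk for each conclusion. Replace every occurrence of an unnamed node by a fresh node of the same type, and keep only the edges of these walks. The premises hold, since the types provide invariants, and all conclusions fail. A semi-directed cycle with an arrow would stay within one even level, so it would contain only fresh nodes. These span disjoint paths, so there is no such cycle. We have a counterexample in the class.

Types have polynomial length, and edges can be checked in polynomial time. The walks can thus be guessed step by step in polynomial space. Nondeterministic polynomial space equals PSPACE [17], which is closed under complementation.

**We now prove hardness.** A *switch system* consists of bits and moves. A move has a target bit and a condition, which prescribes the values of some other bits. It may flip its target whenever its condition holds.

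Reachability in switch systems is PSPACE-hard. To see this, we use the result of [4] that it is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are connected by single flips through satisfying assignments. Discard tautological clauses, and add a bit, called a lock, for each literal of each clause. A variable may flip when all locks on its literals are 0. A lock may flip when its literal is true and another lock of the same clause is 1; we use one move for each choice of that other lock.

Encode a satisfying assignment by locking exactly its true literals. Moves preserve the property that every clause has a locked literal and that all locked literals are true. Conversely, a flip between satisfying assignments is simulated by releasing the locks on that variable, flipping it, and locking its newly true literals. This proves the reduction.

Given a switch system and configurations $s,z$, take a set variable $X_\mu$ for each move $\mu$, and two more variables $X_s,X_z$, whose conditions are $s$ and $z$. For each bit $b$, let $A_b$ and $B_b$ be the unions of the variables whose conditions require $b=0$ and $b=1$, respectively. Let $C_b$ be the union of those with target $b$. Consider the rule
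$$\bigwedge_b\langle A_b,B_b\mid C_b\rangle\ \Rightarrow\ \langle X_s,X_z\mid\varnothing\rangle.\tag{6}$$

Suppose that the moves $\mu_1,\dots,\mu_l$ lead from $s$ to $z$. Take a directed path whose successive nodes belong to $X_s,X_{\mu_1},\dots,X_{\mu_l},X_z$. Between a node of $A_b$ and a node of $B_b$ there is a node of $C_b$. Hence all premises hold, and the conclusion fails.

Conversely, suppose that (6) fails in a CMG. Then there is a walk from $X_s$ to $X_z$ without collider sections. Each of its subwalks that avoids $C_b$ is connecting given $C_b$, and so cannot meet both $A_b$ and $B_b$. Cut the walk at its visits to $C_b$. Give $b$ the value 1 on the edges of the parts that meet $B_b$, and 0 on all other edges.

Doing this for every bit assigns a configuration to each edge of the walk. The first is $s$ and the last is $z$. Consecutive configurations are equal, or differ by the move $\mu$ whose set $X_\mu$ contains their common node, and in that case the condition of $\mu$ holds. Thus $z$ is reachable from $s$. ∎

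*Proof of Proposition 5.* Take bits $1,\dots,h$. Move 1 flips bit 1 freely. For $b>1$, move $b$ flips bit $b$ when bit $b-1$ is 1 and all lower bits are 0. These moves arrange the $2^h$ configurations in a path, the reflected Gray code, with ends $s=(0,\dots,0)$ and $z=(0,\dots,0,1)$. With $X_0=X_s$ and $X_{h+1}=X_z$, the rule (6) is the stated rule, so it fails for a directed path.

In any counterexample, a connecting walk from $X_0$ to $X_{h+1}$ given $\varnothing$ has at least $2^h-1$ inner nodes, counted with repetition, by the preceding proof. A shortest such walk visits each node at most once in each of the states 0 and 1. Hence $2n\ge2^h+1$. ∎
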